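# Choosing the Cheaper of Two Linear Controllers with a 2n-State Switching Safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switching safeguard runs an uncertified gain on an unknown linear plant and falls back to a stabilizing gain when the state is large. This protects against instability, but not against a gain that is stabilizing and costlier than the fallback. We ask whether a safeguard whose only memory is a finite counter can settle on the cheaper gain, and how many counter states this takes. For $n$-dimensional plants with Gaussian noise, we give a plant-independent, time-invariant strategy with $2n$ states. On each plant stabilized by the fallback, its long-run linear-quadratic cost is finite and tends to the smaller of the two costs as the threshold grows. Whenever the two gains have different stage costs, $2n$ states are also necessary among quasi-static strategies, which behave as if they read the plant only in steady state. Without this restriction, for every $n\ge2$ there are gains for which at least $n$ states are needed to apply the costlier gain with vanishing frequency. The guarantees are asymptotic, and the proposed strategy switches very slowly.

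## I. INTRODUCTION

A feedback gain learned from data can destabilize the plant. Lu and Mo [1] proposed a simple remedy: apply the uncertified gain $K_1$, and hand control to a known stabilizing gain $K_0$ for $t$ steps whenever the state norm reaches a threshold $M$. The only memory of this logic is a counter. Its Linear-Quadratic (LQ) cost is always finite. If $K_1$ is stabilizing and $t$ is large enough, the fallback is used with vanishing probability as $M$ grows.

A learned gain can also be stabilizing and worse than the fallback, and the safeguard then keeps the worse gain. The usual cure is to accumulate the costs in real-valued registers. We ask whether the counter alone can make the comparison. There is a reason to hope so. The false alarms that [1] bounds are Gaussian tail events, and their rates carry information about the closed-loop covariance. The difficulty is that a tail event is dominated by one direction, while the LQ cost is a trace.

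We show that the comparison is possible, and that its price in memory is set by the state dimension $n$. With full state feedback and Gaussian noise, the main results are:

1. A strategy with $2n$ counter states has finite cost on every plant stabilized by $K_0$, and its cost tends to $\min\{J_0,J_1\}$, where $J_i$ is the cost of $K_i$. If both gains are stabilizing, it uses $K_i$ with frequency asymptotically proportional to $e^{-\beta J_i}$, where $\beta\to\infty$ with $M$. The strategy can be made deterministic (Theorem 4).
2. For any number of inputs and any two gains with different stage costs, a quasi-static strategy needs $n$ states *for each gain*. With fewer, there is a plant on which it applies the costlier gain almost half of the time, for arbitrarily large $M$ (Theorem 6).
3. For suitable gains and $n\ge2$, the same failure occurs for *every* time-invariant strategy with fewer than $n$ states (Theorem 7).

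The required memory is thus determined exactly in the quasi-static class, and to within one bit in general for the worst pair of gains. All statements concern long-run averages on a fixed plant.

### Related Works

*Safeguards for uncertified controllers.* The scheme of [1] has been extended to an input-based trigger and heavy-tailed noise [2], to partial observation [3], and to adaptive LQR [4]. The efficiency guarantees of [1], [2] take $K_1$ as the benchmark. Ours takes the better of the two gains, and needs no plant-dependent condition on a dwell time.

*Online selection of controllers.* Bandit and expert algorithms have been used to select a controller from a finite pool [5]–[7]. They offer finite-time guarantees, which we do not, but they store real-valued scores and count time. Our question is how little memory the selection can use.

*Inference with finite memory.* The closest work is that of Hellman and Cover on testing [8] and on two-armed bandits [9] with time-invariant finite memory; see [10] for a survey. For two known densities, they show that performance is governed by the extreme values of the likelihood ratio. Tail events likewise drive Hellman's estimator of a scalar Gaussian mean [11]. We borrow this use of rare events, Robbins's device of switching after a run of outcomes [12], and the use of the Markov chain tree theorem for memory lower bounds by Leighton and Rivest [13]. Here the hypotheses are open sets of covariance matrices, and the data come from a controlled, possibly unstable system. To our knowledge, the dependence of the number of states on the dimension, and the translation argument that establishes it, are new.

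### Outline

Section II defines the problem and the strategy. Section III proves the upper and lower bounds. Section IV works through an example, and Section V concludes. An averaging lemma is proved in the Appendix.

### Notations

$\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ the Frobenius norm, and $\rho(\cdot)$ the spectral radius. We write $\|x\|_P^2=x^TPx$, and $e_1,\dots,e_n$ for the standard basis. Volume means Lebesgue measure on symmetric matrices, and $\operatorname{avg}_{\mathcal U}$ is the average over $\mathcal U$ with respect to it. Positive constants $C,c$ and the constants in $O(\cdot)$ may change from line to line. They may depend on the plant, gains, weights, counter size and the exponents in (2), but not on $M$, the time index, or the counter's transition law.

## II. PROBLEM FORMULATION AND PROPOSED SWITCHING STRATEGY

The plant and the cost are those of [1]:

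$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad J=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\left[x_k^TQx_k+u_k^TRu_k\right].\tag{1}$$

Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $x_0=0$, the $w_k\sim N(0,W)$ are i.i.d., and $W,Q,R\succ0$. The operator knows $Q,R$ and two gains $K_0,K_1$, but not $(A,B,W)$. Put

$$A_i=A+BK_i,\qquad Q_i=Q+K_i^TRK_i .$$

A plant is *admissible* if $\rho(A_0)<1$. If $\rho(A_i)<1$, the cost of $u=K_ix$ is $J_i=\operatorname{tr}(Q_i\Sigma_i)$, where $\Sigma_i=A_i\Sigma_iA_i^T+W$. If $\rho(A_1)\ge1$, then $J_1=\infty$.

A *supervisor with $S$ states* has a counter $\xi_k$ in a set $\Xi$ of size $S$, with a fixed initial value $\xi_0$. At step $k$ it draws $(i_k,\xi_{k+1})\in\{0,1\}\times\Xi$ from a time-invariant Borel kernel given $(\xi_k,x_k)$, and applies $u_k=K_{i_k}x_k$. The kernel may depend on $Q,R,K_0,K_1$, but not on the plant. The strategy of [1] is a supervisor with $t$ states. A supervisor is *strictly causal* if $i_k$ is a function of $\xi_k$ alone.

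A *design* is a sequence of supervisors on the same set $\Xi$, indexed by $M=1,2,\dots$. Let $J(M)$ be its cost, and let

$$f_i(M)=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb P(i_k=i).$$

When $J_0\ne J_1$, let $f_{\rm bad}(M)$ be this frequency for the costlier gain. A design is **selective** if, on every admissible plant:

- $J(M)<\infty$ for all $M$;
- $J(M)\to\min\{J_0,J_1\}$;
- $f_{\rm bad}(M)\to0$ whenever $J_0\ne J_1$.

Our design uses $\Xi=\{0,1\}\times\{1,\dots,n\}$ and $\xi_0=(0,1)$. Fix exponents $0<\gamma_1<\gamma_2<\gamma_3<2$ and set

$$\beta=M^{\gamma_1},\qquad L=M^{\gamma_2},\qquad \epsilon=\exp(-M^{\gamma_3}).\tag{2}$$

Let $c_{ij}$ be the $j$-th column of $Q_i^{1/2}$, and define

$$\varphi_{ij}(x)=\min\left\{1,\ \exp\left(\sqrt{2\beta}\,c_{ij}^Tx-L\right)\right\}.$$

**Algorithm 1: Proposed switching strategy**

**Input:** state $x$, counter $(i,j)$, number $U\in[0,1)$. **Output:** input $u$, next counter value.

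1. Apply $u=K_ix$.
2. If $\|x\|\ge M$, move to $(0,1)$. *(alarm)*
3. Else if $U\ge\epsilon$, stay at $(i,j)$. *(no inspection)*
4. Else if $U\ge\epsilon\varphi_{ij}(x)$, move to $(i,1)$. *(miss)*
5. Else move to $(i,j+1)$ if $j<n$, and to $(1-i,1)$ if $j=n$. *(hit)*

In the *randomized version*, the numbers $U_k$ are i.i.d. uniform. In the *deterministic version*, $U_k$ is the fractional part of $\epsilon^{-2}e_1^Tx_k$.

In words, the supervisor inspects the plant about once every $1/\epsilon$ steps. It abandons the current gain after $n$ consecutive hits, one in each of the directions $c_{i1},\dots,c_{in}$. The probability of a hit is exponential in the variance along the tested direction. The probability of $n$ consecutive hits is therefore exponential in the sum of these variances, which is the LQ cost.

The following example shows that the norm of the state cannot serve this purpose.

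**Example 1.** Let $n\ge2$, and consider a plant with two banks of actuators:

$$A=I,\quad B=[\,I\ \ I\,],\quad K_0=-\begin{bmatrix}I\\0\end{bmatrix},\quad K_1=-\begin{bmatrix}0\\I\end{bmatrix},\quad Q=I,\quad R=\operatorname{diag}(2I_n,I_{n-1},3).$$

Both gains are deadbeat, so $x_{k+1}=w_k$ under any switching. Moreover,

$$Q_0-Q_1=\operatorname{diag}(1,\dots,1,-1),\qquad J_0-J_1=\operatorname{tr}\big((Q_0-Q_1)W\big).$$

Thus $K_1$ is cheaper for $W=\operatorname{diag}(n,1,\dots,1)$, and $K_0$ is cheaper for $W=\operatorname{diag}(1,\dots,1,n)$. The process $\|x_k\|$ has the same law in both cases. Hence no logic driven by $\|x_k\|$ alone is selective, whatever its memory. This includes every tuning of the strategy of [1].

## III. MAIN THEORETICAL RESULTS

We analyze a class of supervisors containing Algorithm 1. Partition $\Xi$ into nonempty sets $\Xi_0\ni\xi_0$ and $\Xi_1$. A *rule* is a Borel transition kernel $p(b\mid a,x)$ on $\Xi$. The *safeguard built on $p$* operates as follows.

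- It applies $K_i$ while the counter is in $\Xi_i$.
- At each step, an inspection occurs independently with probability $\epsilon$.
- A proposed value $\xi_k'$ is drawn from $p(\cdot\mid\xi_k,x_k)$ at an inspection, and equals $\xi_k$ otherwise.
- It sets $\xi_{k+1}=\xi_0$ if $\|x_k\|\ge M$, and $\xi_{k+1}=\xi_k'$ otherwise.

The randomized version of Algorithm 1 is built on the rule that produces a hit with probability $\varphi_{ij}(x)$ and a miss otherwise. We associate the same rule with the deterministic version.

### A. The cost is finite for any $K_1$

**Lemma 2.** *On an admissible plant, the safeguard built on any rule, and both versions of Algorithm 1, satisfy $\sup_k\mathbb E\|x_k\|^4\le CM^4$. In particular, $J(M)\le CM^2$.*

*Proof.* Write $x_{k+1}=A_0x_k+d_k+w_k$, where $d_k=(A_1-A_0)x_k\mathbf 1_{\{i_k=1\}}$. If $i_k=1$, then $k\ge1$ and there was no alarm at step $k-1$. Hence $\|d_k\|\le C(M+\|w_{k-1}\|)$. Apply Minkowski's inequality to $x_k=\sum_{s<k}A_0^{k-1-s}(d_s+w_s)$, using $\sum_s\|A_0^s\|<\infty$. ∎

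### B. The cost converges to the smaller of the two costs

Suppose both gains are stabilizing. The *averaged chain* of a rule is the Markov chain on $\Xi$ with transition probabilities

$$\bar P(a,b)=\mathbb E\,p(b\mid a,X_i),\qquad X_i\sim N(0,\Sigma_i),\quad a\in\Xi_i .$$

We call the rule *irreducible* if this chain is irreducible. This does not depend on the plant, since nondegenerate Gaussian laws have the same null sets. For an irreducible rule, let $\bar\pi$ be the stationary law, and let $H\ge1$ be the largest mean time to reach $\xi_0$.

The next lemma is proved in the Appendix.

**Lemma 3.** *Consider an admissible plant, with the safeguard built on any rule or with either version of Algorithm 1.*

1. *If $J_1=\infty$, then $f_1(M)\le C\epsilon^{1/3}$ and $|J(M)-J_0|\le C\epsilon^{1/3}$.*
2. *If $J_1<\infty$ and the rule is irreducible, then*
$$|f_i(M)-\bar\pi(\Xi_i)|\le CH\epsilon^{1/3},\qquad \Big|J(M)-\sum_{i}\bar\pi(\Xi_i)J_i\Big|\le CH\epsilon^{1/3}.$$

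**Theorem 4.** *Both versions of Algorithm 1 are selective. More precisely, on every admissible plant the following hold as $M\to\infty$.*

1. *If $J_1=\infty$, then $f_1(M)=O(\epsilon^{1/3})$ and $J(M)=J_0+O(\epsilon^{1/3})$.*
2. *If $J_1<\infty$, then*
$$f_i(M)=(1+o(1))\,\frac{e^{-\beta J_i}}{e^{-\beta J_0}+e^{-\beta J_1}},\qquad i=0,1.\tag{3}$$
*If $\delta=|J_0-J_1|>0$, then*
$$J(M)-\min\{J_0,J_1\}=(1+o(1))\,\delta e^{-\beta\delta}.\tag{4}$$
*If $\delta=0$, then $J(M)=J_0+O(\epsilon^{1/4})$.*

*Proof.* Finiteness of the cost is Lemma 2, and statement 1 is Lemma 3(1). Assume $J_1<\infty$.

*a) Hit probabilities.* Put $\sigma_{ij}^2=c_{ij}^T\Sigma_ic_{ij}$, so that $\sum_j\sigma_{ij}^2=J_i$. The variable $Y=\sqrt{2\beta}\,c_{ij}^TX_i$ is $N(0,v)$ with $v=2\beta\sigma_{ij}^2$. The probability $\alpha_{ij}=\mathbb E\varphi_{ij}(X_i)$ satisfies

$$e^{v/2-L}\,\mathbb P(Y\le L-v)=\mathbb E\big[e^{Y-L}\mathbf 1_{\{Y\le L\}}\big]\le\alpha_{ij}\le\mathbb E e^{Y-L}=e^{v/2-L}.$$

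Since $v=o(L)$ and $L\to\infty$,

$$\alpha_{ij}=(1+o(1))\exp(\beta\sigma_{ij}^2-L)\longrightarrow0.\tag{5}$$

*b) Stationary law.* Hits move the counter around a cycle through all $2n$ states, so the rule is irreducible. For $j\ge2$, the averaged chain enters $(i,j)$ only by a hit at $(i,j-1)$. Thus

$$\bar\pi(i,j)=\bar\pi(i,1)\prod_{l<j}\alpha_{il},$$

and $\bar\pi(\Xi_i)=(1+o(1))\bar\pi(i,1)$ by (5). The stationary flows between $\Xi_0$ and $\Xi_1$ balance, so

$$\bar\pi(0,1)\prod_{j=1}^n\alpha_{0j}=\bar\pi(1,1)\prod_{j=1}^n\alpha_{1j}.$$

Substituting (5), the factors $e^{-nL}$ cancel, and

$$\frac{\bar\pi(\Xi_1)}{\bar\pi(\Xi_0)}=(1+o(1))\,e^{\beta(J_0-J_1)}.\tag{6}$$

*c) Averaging error.* From any state, at most $2n$ consecutive hits lead to $\xi_0$. Also $\alpha_{ij}\ge e^{-L}\,\mathbb P(Y\ge0)=e^{-L}/2$. Hence $H\le2n(2e^L)^{2n}$, and (2) gives

$$H\epsilon^{1/3}=O(\epsilon^{1/4})=o(e^{-\beta\delta}).$$

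Statement 2 now follows from (6) and Lemma 3(2). ∎

In particular, $\sup_MJ(M)<\infty$ on each admissible plant, even if $K_1$ is destabilizing. For $\gamma_1>1$, the loss (4) decays super-exponentially in $M$.

### C. Quasi-static designs need $n$ states for each gain

Call a design **quasi-static** if it is strictly causal, with a partition $\Xi_0\cup\Xi_1$ common to all $M$, and has the following property. There are irreducible rules $p_M$ on this partition such that, on every plant stabilized by both gains,

$$f_i(M)-\bar\pi_M(\Xi_i)\to0,\qquad J(M)-\sum_i\bar\pi_M(\Xi_i)J_i\to0.\tag{7}$$

Such a design behaves as if each reading were a fresh sample from the steady state of the current gain. By Lemma 3, safeguards built on irreducible rules with $H\epsilon^{1/3}\to0$ on each such plant are quasi-static. So are both versions of Algorithm 1.

We use the following known result.

**Markov chain tree theorem** [13]. *Let $P$ be a finite stochastic matrix. Consider sets of edges $(a,b)$, with $a\ne b$ and $P(a,b)>0$, that contain no cycle and at most one edge leaving each state. Call those of maximum cardinality forests, and weight each forest by the product of its transition probabilities. Then $\lim_T T^{-1}\sum_{k<T}P^k(a,b)$ is the total weight of the forests in which the path from $a$ ends at $b$, divided by the total weight of all forests.*

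Say that a function $F$ of a matrix $\Theta\succ0$ has *order $d$* if

$$F(\Theta)=\mathbb E\,g(y_1,\dots,y_d),\qquad y_1,\dots,y_d\ \text{i.i.d. } N(0,\Theta^{-1}),$$

for a bounded Borel function $g\ge0$. A function of order $d$ also has every higher order. Nonnegative combinations preserve the order, and orders add under multiplication.

The key observation is that $d$ samples always miss some direction of a larger subspace. The variance in that direction can be reduced without making those samples less likely.

**Lemma 5.** *Let $D$ be a symmetric matrix with more than $d$ positive eigenvalues, and let $0<\eta<1/2$. There are compact sets $\mathcal U_+,\mathcal U_-$ of positive volume in $\{\Theta:\|\Theta-I\|\le\eta\}$ with the following properties.*

1. *$\operatorname{tr}(D(\Theta^{-1}-I))$ is positive on $\mathcal U_+$ and negative on $\mathcal U_-$.*
2. *For all functions $F\le Z$ of order $d$ with $Z>0$,*
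$$\operatorname{avg}_{\mathcal U_+}(F/Z)\le\operatorname{avg}_{\mathcal U_-}(F/Z)+\eta.$$

*Proof.* Let $E$ be the span of the eigenvectors of $D$ with positive eigenvalues, and let $1/\kappa$ be the smallest such eigenvalue. As coordinates for $\Theta$, use $\tau=\operatorname{tr}(D(\Theta-I))$ and the Frobenius-orthogonal projection $Y$ of $\Theta-I$ onto $D^\perp$. For small $r>0$, put $s=r^{3/2}$ and

$$\mathcal U_+=\left\{\|Y\|_F\le r,\ -\tfrac{2s}3\le\tau\le-\tfrac s3\right\},\qquad \mathcal U_-=\left\{\|Y\|_F\le r+\kappa s,\ \tfrac s3\le\tau\le\tfrac{2s}3\right\}.$$

On these sets $\|\Theta-I\|=O(r)$ and $\operatorname{tr}(D(\Theta^{-1}-I))=-\tau+O(r^2)$. Their volume ratio is

$$\frac{\operatorname{vol}\mathcal U_-}{\operatorname{vol}\mathcal U_+}=(1+\kappa\sqrt r)^{n(n+1)/2-1}.$$

Fix $r$ so small that both sets lie within $\eta$ of $I$, statement 1 holds, and this ratio is at most $1+\eta$.

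If $v\in E$ and $v^TDv=1$, then $\|vv^T\|_F\le\kappa$. Adding $svv^T$ therefore raises $\tau$ by $s$ and moves $Y$ by at most $\kappa s$. Hence

$$\mathcal U_++svv^T\subset\mathcal U_-.\tag{8}$$

For $y=(y_1,\dots,y_d)$, write $\phi_y(\Theta)=\exp(-\frac12\sum_ly_l^T\Theta y_l)$. Let $g_F,g_Z$ represent $F,Z$. The Gaussian normalizing constants cancel in the ratio, so

$$\frac{F(\Theta)}{Z(\Theta)}=\int g_F(y)\,\frac{\phi_y(\Theta)}{\tilde Z(\Theta)}\,dy,\qquad \tilde Z(\Theta)=\int g_Z(y)\,\phi_y(\Theta)\,dy .$$

Fix $y$. Since $\dim E>d$, there is $v\in E$ with $v^TDv=1$ that is orthogonal to $y_1,\dots,y_d$. Replacing $\Theta$ by $\Theta+svv^T$ leaves $\phi_y$ unchanged and does not increase $\tilde Z$. By (8) and translation invariance of volume,

$$\int_{\mathcal U_+}\frac{\phi_y}{\tilde Z}\,d\Theta\le\int_{\mathcal U_++svv^T}\frac{\phi_y}{\tilde Z}\,d\Theta\le\int_{\mathcal U_-}\frac{\phi_y}{\tilde Z}\,d\Theta .$$

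The outer terms do not involve $v$. Multiplying by $g_F(y)$ and integrating over $y$ gives $\int_{\mathcal U_+}F/Z\le\int_{\mathcal U_-}F/Z$, by Tonelli's theorem. Statement 2 follows from the volume ratio and $F/Z\le1$. ∎

**Theorem 6.** *Assume $Q_0\ne Q_1$, and consider a quasi-static design with $|\Xi_0|<n$ or $|\Xi_1|<n$. For every $\eta>0$ there is a controllable plant, stabilized by both gains and with $J_0\ne J_1$, on which*

$$\limsup_{M\to\infty}f_{\rm bad}(M)\ge\tfrac12-\eta,\qquad \limsup_{M\to\infty}J(M)\ge\min\{J_0,J_1\}+\left(\tfrac12-\eta\right)|J_0-J_1|.$$

*Proof.* We first construct plants in which $\Sigma_0$ and $\Sigma_1$ vary independently around a point where $J_0=J_1$.

*a) A family of plants.* The statement is symmetric in the two indices, so assume that $Q_1-Q_0$ has a positive eigenvalue. Choose $\Sigma_1^*\succ0$ with $\operatorname{tr}((Q_1-Q_0)\Sigma_1^*)>0$. Since $K_0\ne K_1$, there is $\zeta\in\mathbb R^m$ with $\zeta^T(K_0-K_1)\ne0$. After a linear change of state coordinates and a rescaling of $\zeta$, we may assume

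$$\Sigma_1^*=I,\qquad \zeta^T(K_0-K_1)=e_n^T .$$

Set $\Sigma_0^*=I+\lambda\operatorname{diag}(1,4^{-1},\dots,4^{1-n})$, with $\lambda>0$ chosen so that $\operatorname{tr}(Q_0\Sigma_0^*)=\operatorname{tr}(Q_1\Sigma_1^*)$.

Let $\Pi=I-e_ne_n^T$, and let $\Gamma$ be the cyclic shift $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto e_1$. For symmetric $(\Sigma_0,\Sigma_1)$ near $(\Sigma_0^*,\Sigma_1^*)$, both $\Sigma_0-\Sigma_1$ and $\Sigma_0-\Pi\Sigma_1\Pi$ are positive definite. Define

$$A_0=(\Sigma_0-\Sigma_1)^{1/2}\,\Gamma\,(\Sigma_0-\Pi\Sigma_1\Pi)^{-1/2},\qquad A_1=A_0\Pi,$$

$$W=\Sigma_1-A_1\Sigma_1A_1^T,\qquad B=A_0e_n\zeta^T,\qquad A=A_1-BK_1 .$$

Then $A+BK_i=A_i$ for both $i$. Also $A_0(\Sigma_0-\Pi\Sigma_1\Pi)A_0^T=\Sigma_0-\Sigma_1$, which rearranges to $\Sigma_0-A_0\Sigma_0A_0^T=W$.

At the base point, $A_1e_j=e_{j+1}/2$ for $j<n$, $A_1e_n=0$, and $A_0e_n$ is a positive multiple of $e_1$. So $W\succeq\frac34I$ there, and $(A_1,B)$, hence $(A,B)$, is controllable. By continuity, $W\succ0$ and controllability persist on a neighborhood. On that neighborhood, the two Lyapunov equations show that both gains are stabilizing, with stationary covariances $\Sigma_0$ and $\Sigma_1$.

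*b) Counting samples.* Let $d=|\Xi_i|<n$, and take $\eta$ small enough to stay in this neighborhood. Keep $\Sigma_{1-i}=\Sigma_{1-i}^*$, and let $\Sigma_i=G\Theta^{-1}G$ with $G=(\Sigma_i^*)^{1/2}$. Then

$$J_i-J_{1-i}=\operatorname{tr}\big(D(\Theta^{-1}-I)\big),\qquad D=GQ_iG\succ0 .$$

In the averaged chain of $p_M$, transition probabilities from $\Xi_i$ have order 1 in $\Theta$, and the others are constant. The set of forests does not depend on $\Theta$, and each forest has at most $d$ edges leaving states of $\Xi_i$. By the tree theorem, $\bar\pi_M(\Xi_{1-i})=F/Z$ with $F\le Z$ of order $d$.

Apply Lemma 5, whose sets do not depend on $M$. The stationary weight of the costlier gain is $1-F/Z$ on $\mathcal U_+$ and $F/Z$ on $\mathcal U_-$. Under the equal mixture of the uniform laws on these two sets, its mean is therefore at least $(1-\eta)/2$ for every $M$. By the reverse Fatou lemma, its upper limit is at least $(1-\eta)/2$ at some $\Theta\in\mathcal U_+\cup\mathcal U_-$. Both conclusions follow from (7). ∎

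### D. A lower bound for arbitrary designs

A supervisor that reacts during transients might use the plant itself as memory. Deadbeat gains remove this possibility.

**Theorem 7.** *Suppose that $Q_0-Q_1$ has $n_+\ge1$ positive and $n_-\ge1$ negative eigenvalues, and let $(A,B)$ satisfy $A+BK_0=A+BK_1=0$. Consider any design with $S\le\max\{n_+,n_-\}$ states. For every $\eta>0$ there is $W\succ0$ with $J_0\ne J_1$ such that*

$$\limsup_{M\to\infty}f_{\rm bad}(M)\ge\tfrac12-\eta .$$

*If the supervisors are strictly causal, the cost bound of Theorem 6 holds as well.*

*Proof.* By symmetry, assume $S\le n_+$. Since $Q_0-Q_1$ is indefinite, there is $G\succ0$ such that $D=G(Q_0-Q_1)G$ has zero trace. This matrix has $n_+$ positive eigenvalues. For $W=G\Theta^{-1}G$,

$$J_0-J_1=\operatorname{tr}\big(D(\Theta^{-1}-I)\big).$$

The states $x_1,x_2,\dots$ are i.i.d. $N(0,W)$, and $\xi_k$ is independent of $x_k$. Thus $(\xi_k)_{k\ge1}$ is a Markov chain whose transition probabilities have order 1. Their zero pattern does not depend on $\Theta$. Neither does the law of $\xi_1$, because $x_0=0$.

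A forest has at most $S-1$ edges. By the tree theorem, the long-run frequency of counter value $b$ is $F_b/Z$, where $Z=\sum_bF_b$ and each $F_b$ has order $S-1<n_+$. Let $q_b(\Theta)$ be the probability of choosing $K_1$ at counter value $b$. Then

$$1-f_0(M)=f_1(M)=\sum_bq_b(\Theta)\,\frac{F_b(\Theta)}{Z(\Theta)} .$$

Apply Lemma 5 with $d=S-1$ and a tolerance $\eta'$. On $\mathcal U_\pm$, the total variation distance between $N(0,\Theta^{-1})$ and $N(0,I)$ is at most $C\eta'$, so $|q_b(\Theta)-q_b(I)|\le C\eta'$. Hence $f_1(M)$ is within $C\eta'$ of $F/Z$, where $F=\sum_bq_b(I)F_b$ has order $S-1$ and $F\le Z$.

As in Theorem 6, the mixture mean of $f_{\rm bad}(M)$ is at least $1/2-C\eta'$ for every $M$. The reverse Fatou lemma gives the first claim once $\eta'$ is small enough.

For strictly causal supervisors, $i_k$ is independent of $x_k$. Then $J(M)=\sum_if_i(M)J_i$, which gives the cost bound. ∎

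The cost statement needs strict causality, because on these plants a supervisor that sees $x_k$ first can choose the cheaper input at each step.

**Corollary 8.**

1. *If $Q_0\ne Q_1$, the smallest number of states of a selective quasi-static design is exactly $2n$.*
2. *For all gains and weights, $2n$ states suffice for a selective design. For those of Example 1, every selective design has at least $n$ states.*

*Proof.* Combine Theorems 4, 6 and 7. In Example 1, $n_+=n-1$. ∎

**Remark 9.** Safety survives heavy-tailed noise [2], but selection with finite memory need not. In Example 1, take multivariate Student noise with a fixed number of degrees of freedom greater than four. The densities for the two covariances in that example have a ratio in $[\Lambda^{-1},\Lambda]$ for some finite $\Lambda$. In the formula $f_0=\sum_b(1-q_b)F_b/Z$, the factors $F_b$ and $Z$ then change by at most $\Lambda^{S-1}$ between the two plants, and $1-q_b$ by at most $\Lambda$. So $f_0(M)\to0$ on one plant forces $f_0(M)\to0$ on the other, and no finite $S$ suffices. This is the bounded likelihood ratio obstruction of [8].

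## IV. WORKED EXAMPLE

Inspections are about $\exp(M^{\gamma_3})$ steps apart, so we illustrate the results in closed form rather than by simulation.

**Example 10.** Take $n=2$ in Example 1, so that $Q_0=3I$ and $Q_1=\operatorname{diag}(2,4)$. Algorithm 1 has four states. Two noise covariances give the following values.

| $W$ | $(\sigma_{01}^2,\sigma_{02}^2)$ | $(\sigma_{11}^2,\sigma_{12}^2)$ | $J_0$ | $J_1$ | Limit cost of [1], fixed $t$ | Limit cost of Algorithm 1 |
|---|---|---|---|---|---|---|
| $\operatorname{diag}(5,4)$ | $(15,12)$ | $(10,16)$ | 27 | 26 | 26 | 26 |
| $\operatorname{diag}(4,5)$ | $(12,15)$ | $(8,20)$ | 27 | 28 | 28 | 27 |

The strategy of [1] keeps $K_1$ in both rows. Comparing the rates of large stage costs does not help. The tail of $\|x\|_{Q_i}$ is governed by the larger of the two variances, which favors $K_0$ in both rows.

Algorithm 1 multiplies two hit probabilities and thereby adds the variances. By (4), its excess cost is $(1+o(1))e^{-\beta}$ in both rows. By Theorem 6, no quasi-static design with three states is selective for these gains.

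## V. CONCLUSION

Under Gaussian noise, a safeguard with $2n$ counter states can ensure finite cost and asymptotically select the cheaper of two gains, without storing any real number. For gains with different stage costs, this number is optimal among quasi-static designs. For unrestricted designs, the worst-case optimum lies between $n$ and $2n$, and we have not determined it. It also remains open whether exploiting transients can save states on single-input plants, and how much additional memory is needed to make the selection fast.

## APPENDIX: PROOF OF LEMMA 3

The argument uses the standard perturbed test function method of averaging [14].

*a) Properties of the inspections.* Let $\mathcal G_k$ contain the history before step $k$, together with $\xi_k$. For $k\ge1$, the state $x_k$ is Gaussian with covariance $W$ given $\mathcal G_k$. The inspections enter the proof only through the estimates

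$$\mathbb P(\text{inspection at }k\mid\mathcal G_k)\le C\epsilon,\tag{9}$$

$$\mathbb P(\xi_k'=b\mid\mathcal G_k)=\epsilon\,\mathbb E[p(b\mid\xi_k,x_k)\mid\mathcal G_k]+O(\epsilon^2),\qquad b\ne\xi_k.\tag{10}$$

These are immediate for independent inspections.

In the deterministic version, an inspection is the event $U_k<\epsilon$, and $\xi_k'$ is the value obtained by skipping line 2. Let $U(x)$ be the fractional part of $\epsilon^{-2}e_1^Tx$. Let $x\sim N(\mu,W)$, and put $x'=x+\epsilon^2Ve_1$ with $V$ independent and uniform on $[0,1]$. The laws of $x$ and $x'$ are within $C\epsilon^2$ in total variation, uniformly in $\mu$. Moreover, $U(x')$ is uniform and independent of $x$. Hence, for any $[0,1]$-valued $\psi$ with Lipschitz constant at most $C$,

$$\mathbb P\big(U(x)<\psi(x)\big)=\mathbb E\psi(x)+O(\epsilon^2).$$

Taking $\psi=\epsilon$ and $\psi=\epsilon\varphi_{ij}$ gives (9) and (10). The latter function has Lipschitz constant at most $\epsilon\sqrt{2\beta}\|c_{ij}\|\le C$.

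*b) Comparison trajectories.* Put $\ell=M^2$, let $k>2\ell$, and define

$$\hat x_k^i=A_i^\ell x_{k-\ell}+\sum_{s=1}^{\ell}A_i^{s-1}w_{k-s}.$$

If gain $i$ is used throughout $[k-\ell,k)$, then $x_k=\hat x_k^i$. Given $(x_{k-\ell},\xi_{k-\ell})$, the vector $\hat x_k^i$ is Gaussian with mean $A_i^\ell x_{k-\ell}$ and covariance $\Sigma_{i,\ell}=\sum_{s<\ell}A_i^sW(A_i^s)^T$.

Choose $\varrho<1$ such that $\|A_i^s\|\le C\varrho^s$ for each stable $A_i$. For such $i$, we have $\Sigma_{i,\ell}\succeq W$ and $\|\Sigma_i-\Sigma_{i,\ell}\|\le C\varrho^{2\ell}$. Consequently:

- the conditional law of $\hat x_k^i$ is within $C\varrho^\ell(1+\|x_{k-\ell}\|)$ of $N(0,\Sigma_i)$ in total variation, by Pinsker's inequality;
- the conditional mean of $\|\hat x_k^i\|_{Q_i}^2$ is within $C\varrho^\ell(1+\|x_{k-\ell}\|^2)$ of $J_i$;
- $\mathbb E\|\hat x_k^i\|^4\le CM^4$, by Lemma 2.

Since $\gamma_3<2$, both $\varrho^\ell$ and $e^{-cM^2}$ are $O(\epsilon^2)$, even after multiplication by a fixed power of $M$.

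*c) Destabilizing $K_1$.* Let $z\in\mathbb C^n$ be a unit eigenvector of $A_1^T$ with eigenvalue of modulus at least one. Then $z^*\Sigma_{1,\ell}z\ge M^2\lambda_{\min}(W)$. Projecting on a top eigenvector of $\Sigma_{1,\ell}$ gives

$$\mathbb P\big(\|\hat x_k^1\|<M\mid x_{k-\ell},\xi_{k-\ell}\big)\le\theta:=\mathbb P\big(|N(0,1)|<\lambda_{\min}(W)^{-1/2}\big)<1 .$$

The gain changes from $K_0$ to $K_1$ only at inspections. So if $i_{k+1}=1$ and there is no inspection in $[k-\ell,k]$, then $i_{k-\ell}=\dots=i_k=1$ and $\|\hat x_k^1\|=\|x_k\|<M$. By (9),

$$\mathbb P(i_{k+1}=1)\le\theta\,\mathbb P(i_{k-\ell}=1)+C\ell\epsilon .$$

Thus $\limsup_k\mathbb P(i_k=1)\le C\ell\epsilon$.

For large $k$, it follows that $i_{k-\ell}=\dots=i_k=0$ outside an event of probability $C\ell\epsilon$. The stage cost then equals $\|\hat x_k^0\|_{Q_0}^2$. By the Cauchy–Schwarz inequality and the fourth-moment bounds, its mean is $J_0+O(M^2\sqrt{\ell\epsilon})$. Since $M^3\sqrt\epsilon\le C\epsilon^{1/3}$, statement 1 follows.

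*d) Stabilizing $K_1$: alarms are much rarer than inspections.* By (9), two or more inspections occur in $[k-\ell,k)$ with probability at most $C\ell^2\epsilon^2$. Otherwise, the gain sequence in this window consists of at most four constant blocks. Every product of $s$ consecutive closed-loop matrices in the window then has norm at most $C\varrho^s$, so

$$\|x_k\|\le C\varrho^\ell\|x_{k-\ell}\|+C\sum_{s=1}^\ell\varrho^{s-1}\|w_{k-s}\| .$$

By Jensen's inequality, the sum $Y$ on the right satisfies $\mathbb Ee^{cY^2}\le C$, uniformly in $\ell$. Markov's inequality and Lemma 2 give, for $k>\ell$,

$$\mathbb P(\|x_k\|\ge M)\le C\ell^2\epsilon^2+C\varrho^{2\ell}+Ce^{-cM^2}\le C\ell^2\epsilon^2.\tag{11}$$

For $k>2\ell$, outside an event of probability $C\ell\epsilon$, there is therefore neither an inspection nor an alarm in $[k-\ell,k)$. In that case $(\xi_k,x_k)=(\xi_{k-\ell},\hat x_k^{\,i_{k-\ell}})$.

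For a bounded function $g$, write $\bar g(a)=\mathbb Eg(a,X_i)$ for $a\in\Xi_i$. Part (b) and the Cauchy–Schwarz inequality now give

$$\big|\mathbb Eg(\xi_k,x_k)-\mathbb E\bar g(\xi_k)\big|\le C\ell\epsilon\sup|g|,\tag{12}$$

$$\Big|\mathbb E\|x_k\|_{Q_{i_k}}^2-\sum_i\mathbb P(i_k=i)J_i\Big|\le CM^2\sqrt{\ell\epsilon}.\tag{13}$$

*e) Stabilizing $K_1$: the frequencies.* Let $r=\mathbf 1_{\Xi_1}-\bar\pi(\Xi_1)$. Let $h(a)$ be the expected sum of $r$ along the averaged chain started at $a$, over the times before it first visits $\xi_0$. Then $|h|\le H$ and $h-\bar Ph=r$. This identity holds away from $\xi_0$ by conditioning on the first step. It then holds at $\xi_0$ because both sides have $\bar\pi$-mean zero.

Take $g(a,x)=h(a)-\sum_bp(b\mid a,x)h(b)$, so that $\bar g=r$ and $|g|\le2H$. Since $\xi_{k+1}=\xi_k'$ unless there is an alarm, (10)–(12) yield

$$\mathbb E[h(\xi_k)-h(\xi_{k+1})]=\epsilon\,\mathbb Eg(\xi_k,x_k)+O(H\ell^2\epsilon^2)=\epsilon\big(\mathbb P(i_k=1)-\bar\pi(\Xi_1)\big)+O(H\ell^2\epsilon^2).$$

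Sum over $2\ell<k<T$, divide by $\epsilon T$, and let $T\to\infty$. The left side telescopes and vanishes in the limit. Hence every limit point of $T^{-1}\sum_{k<T}\mathbb P(i_k=1)$ is within $CH\ell^2\epsilon$ of $\bar\pi(\Xi_1)$. Together with (13), this proves statement 2. ∎
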